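# Optimal Batch Approximation of Partial Correlation in Disentangled Variational Auto-Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Disentangled variational auto-encoders (VAEs) penalize the total correlation of the aggregated posterior, or its partial correlation (PC) over $G$ groups. The penalty depends on all $N$ data points and is approximated from a batch of $M$. Li et al. (2025) propose an importance sampling (IS) formula as the optimal approximation. However, their argument compares it with one unbiased alternative, and concerns the density rather than the penalty. We determine the optimal worst-case bias of the penalty among all batch approximations, including nonlinear and adaptive ones. IS keeps a bias of order $G$ even when $M=N/2$. In contrast, bias $\varepsilon G$ with variance at most $G^2V$, for $V\ge1$, is attainable exactly when $M$ is at least of order
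$$\sqrt{N\ln(1/\varepsilon)}+\frac{N\ln(1/\varepsilon)}{\ln(NV)},$$
provided $\varepsilon$ is small and this quantity is at most a small fraction of $N$. An explicit combination of sub-batch estimates attains this in every latent dimension, and the lower bound already holds for Gaussian encoders. We also find the leading constant of the optimal bias for small batches, and its exact exponent for large batches when the variance is unrestricted.

## 1 Introduction

A common way to disentangle the latent space of a VAE is to penalize dependence in the aggregated posterior. The penalty acts either between single components (Chen et al., 2018) or between groups of components (Esmaeili et al., 2019; Li et al., 2025). Each training step sees only one batch, so the penalty must be approximated. Li et al. (2025) show that the IS formula is unbiased for the aggregated posterior, and that its weights have smaller variance than those of minibatch stratified sampling (MSS).

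However, the loss contains the logarithm of the aggregated posterior, and an unbiased density gives a biased logarithm. For example, suppose each posterior overlaps with exactly one other. A small batch rarely contains the partner of a given point, so IS treats most points as isolated. Averaging over batches removes variance but leaves this error in place. The relevant optimum is therefore the smallest bias attainable at a given variance.

**Table 1.** Batch size needed for worst-case bias $\varepsilon G$ (Proposition 2.1 and Corollary 3.3).

| Approximation | Batch size |
|---|---|
| IS | more than $N/2$ |
| Optimal, variance at most $G^2V$ | $\Theta\big(\sqrt{N\ln(1/\varepsilon)}+N\ln(1/\varepsilon)/\ln(NV)\big)$ |
| Optimal, any variance | $\Theta\big(\sqrt{N\ln(1/\varepsilon)}\big)$ |

To reach this optimum, we introduce **block extrapolation (BE)**.

- First, BE has exponentially small bias once the batch size passes a threshold, which can be as low as $\sqrt N$ (Theorem 3.1). It needs no smoothness, overlap or moment assumption.
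- Second, we prove matching lower bounds for every procedure that reads $M$ posteriors (Theorems 3.2 and 3.4). In particular, none is unbiased when $M<N$.

Appendix A.1 discusses related works and the origin of our tools. The proofs are in Appendices A.2–A.6.

## 2 Backgrounds: batch approximations

### 2.1 Partial correlation (PC)

Let $z=(z_1,\dots,z_G)$ consist of $G\ge2$ groups. An *encoder* is a family of densities
$$q(z|n)=\prod_{g=1}^G q(z_g|n),\qquad n\in[N]=\{1,\dots,N\}.$$
The usual diagonal Gaussian encoder is an example. For nonempty $U\subseteq[N]$, let
$$q_U(z)=\frac1{|U|}\sum_{n\in U}q(z|n),\qquad \mathrm{PC}(U)=\mathrm{KL}\Big(q_U(z)\,\Big\|\,\prod_g q_U(z_g)\Big).$$
The penalty is $\mathrm{PC}=\mathrm{PC}([N])$. For one-dimensional groups it is the total correlation.

Let $\mathrm{MI}(U)$ be the mutual information between a uniform $n\in U$ and $z\sim q(\cdot|n)$. Define $\mathrm{MI}_g(U)$ likewise with $z_g$. Since each posterior factorizes,
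$$\mathrm{PC}(U)=\sum_g \mathrm{MI}_g(U)-\mathrm{MI}(U),\qquad 0\le \mathrm{MI}_g(U)\le \mathrm{MI}(U)\le\ln|U|.\tag{1}$$
Thus $0\le\mathrm{PC}\le(G-1)\ln N$.

The *bias* of an estimate $T$ is $\operatorname{bias}(T)=\sup|\mathbb ET-\mathrm{PC}|$, with the supremum over encoders. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\ln_+=\max\{\ln,0\}$.

### 2.2 By importance sampling (IS)

Draw a batch $\mathcal B$ of size $M$ without replacement, and put $\kappa=(N-1)/(M-1)$. For $n_*\in\mathcal B$ and $z\sim q(\cdot|n_*)$, IS uses
$$\hat q(z)=\frac1N\Big(q(z|n_*)+\kappa\sum_{n\in\mathcal B\setminus\{n_*\}}q(z|n)\Big),$$
and the same formula for each $z_g$. The estimate $\widehat{\mathrm{PC}}_{\rm IS}$ averages $\ln\hat q(z)-\sum_g\ln\hat q(z_g)$ over $n_*\in\mathcal B$.

**Proposition 2.1.** *For $2\le M\le N/2$,*
$$\operatorname{bias}(\widehat{\mathrm{PC}}_{\rm IS})\ge(G-1)\max\Big\{\frac1{10},\ \ln\frac{\kappa}{\ln(1+\kappa)}-2\Big\}.$$

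## 3 Optimal batch approximation

### 3.1 Problem definition

A *batch rule* is a randomized procedure that selects at most $M$ indices, possibly adaptively. It receives the entire density $q(\cdot|n)$ for each selected index and returns an integrable real output $T$. Define
$$b^*(N,M,V)=\inf\big\{\operatorname{bias}(T):\ \operatorname{Var}T\le G^2V\text{ for every encoder}\big\},$$
where the infimum is over batch rules. The value $V=\infty$ means that the variance is unrestricted.

### 3.2 By block extrapolation (BE)

We regard the dataset as $D$ blocks. We estimate the penalty on $1,2,\dots,L$ blocks and extrapolate to $D$ blocks. Choose integers with
$$1\le L<D\le N,\qquad L\lceil N/D\rceil\le M\le N,\qquad \rho(D,L):=\binom{D+L+1}{L+1}\Big/\binom{D}{L+1}\ge17.\tag{2}$$

**Weights.** Let $p_0$ minimize $\sum_{r=1}^D(p_0(r)-1)^2$ over polynomials of degree at most $L$ with $p_0(0)=0$. Put $p=p_0/p_0(1)$ and define $w_1,\dots,w_L$ by
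$$p(r)=\sum_{l=1}^L w_l\Big[1-\binom{D-r}{l}\Big/\binom Dl\Big].\tag{3}$$
The $l$-th bracket has degree $l$ and vanishes at $0$, so the weights exist and are unique.

**Blocks.** Take $D$ sizes, each $\lfloor N/D\rfloor$ or $\lceil N/D\rceil$, that sum to $N$. Put them in uniformly random order. From a uniformly random ordered batch, cut consecutive blocks with the first $L$ sizes. Let $U_l$ be the union of the first $l$ blocks.

**Estimate.** Draw independent $z^{(n)}\sim q(\cdot|n)$ and return
$$\widehat{\mathrm{PC}}_{\rm BE}=\frac1N\sum_{l=1}^Lw_l\,Y(U_l),\qquad Y(U)=\sum_{n\in U}\ln\frac{q_U(z^{(n)})}{\prod_gq_U(z_g^{(n)})}.\tag{4}$$
This needs no density evaluations beyond those made by IS.

**Theorem 3.1.** *Under (2),*
$$\operatorname{bias}(\widehat{\mathrm{PC}}_{\rm BE})\le\frac{6G}{\sqrt{\rho(D,L)}}\le6Ge^{-L^2/(2D)},$$
*and $\operatorname{Var}\widehat{\mathrm{PC}}_{\rm BE}\le C^LG^2\ln^2(eM)/M$ for every encoder.*

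### 3.3 The behavior of the optimal bias

Our main theorem describes the optimum through
$$\ell=\min\{M,\ln(MV)\},\qquad s=\frac{M\ell}{N}.$$

**Theorem 3.2.** *There is a universal $c_0>0$ such that the following holds for $G\ge2$, $2\le M\le c_0N$ and $M^{-1/2}\le V\le\infty$.*

*(a) If $s\le1$, put $b_0=\frac12\min\{G\ln(1/s),\,(G-1)\ln N\}$. Then*
$$\max\{cG,\ b_0-CG\ln\ln(16/s)\}\le b^*(N,M,V)\le b_0+CG.$$

*(b) If $s\ge1$, then*
$$cGe^{-Cs}\le b^*(N,M,V)\le CGe^{-cs}.$$

*The lower bounds hold even if encoders are restricted to Gaussians with identity covariance.*

The upper bounds are attained by BE, possibly with a smaller target size and a constant shift, or by a constant rule.

Part (a) gives $b^*/b_0\to1$ as $s\to0$. For example, fix $0<x<1/2$ and let $M=\lfloor N^x\rfloor$. Then
$$b^*(N,M,\infty)\sim\tfrac12\min\{G(1-2x),\,G-1\}\ln N,$$
whereas IS has bias at least $(G-1)(1-x-o(1))\ln N$.

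**Corollary 3.3.** *Let $0<\varepsilon\le c$, $1\le V\le\infty$, and*
$$M_*=\sqrt{N\ln(1/\varepsilon)}+\frac{N\ln(1/\varepsilon)}{\ln(NV)}.$$
*If $M_*\le cN$, the least $M$ with $b^*(N,M,V)\le\varepsilon G$ is $\Theta(M_*)$.*

*Proof.* By Theorem 3.2, the condition $s\ge C\ln(1/\varepsilon)$ is sufficient and $s\ge\max\{1,c\ln(1/\varepsilon)\}$ is necessary. Either condition gives $M\ge\sqrt N$, so $\frac12\ln(NV)\le\ln(MV)\le\ln(NV)$. Solving for $M$ gives the claim. ∎

Without a variance budget, BE with one point per block attains the exact exponent, up to $M=N-1$.

**Theorem 3.4.** *For $2\le M<N$,*
$$b^*(N,M,\infty)\ge\frac{G-1}{2N^2}\,\rho(N,M)^{-1/2}.$$
*If $M\ge\sqrt{3N}$, then also $b^*(N,M,\infty)\le6G\rho(N,M)^{-1/2}$. In that case, with $x=M/N$,*
$$\ln\frac{b^*(N,M,\infty)}{G}=-\frac N2\big[(1+x)\ln(1+x)+(1-x)\ln(1-x)\big]+O(\ln N).$$

## 4 Discussion

### 4.1 Bias versus variance

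Corollary 3.3 gives the price of a smaller batch. For fixed small $\varepsilon$, a batch of order $\sqrt N$ suffices, but it forces variance $G^2e^{\Omega(\sqrt N)}$.

At the other end, let $M$ be a small fixed fraction of $N$ and let $V=M^{-1/2}$. Then BE has mean squared error $G^2N^{-\Omega(1)}$, while that of IS stays at least $(G-1)^2/100$ in the worst case. So IS is also suboptimal for mean squared error on a single batch.

### 4.2 Benefits and limitations

The guarantees are uniform over encoders and latent dimensions, so they apply at every stage of training. They are worst-case statements, and IS may be accurate when the posteriors overlap heavily.

We analyze the value of the penalty, not its gradient, and we report no experiments. We leave open the $\ln\ln$ gap in Theorem 3.2(a), the exact exponent for finite $V$, and budgets $V<M^{-1/2}$.

## Impact Statement

This is a theoretical study of an estimation problem. We foresee no direct societal risk from it.

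## A Appendix

### A.1 Related works

- **Batch approximations.** MSS is due to Chen et al. (2018). The IS formula also appears in Esmaeili et al. (2019), who observe that its logarithm is biased. Rubenstein et al. (2019) bound the bias and variance of plug-in mixture estimates. Their $O(1/M)$ bias bound has a $\chi^2$ constant that can be of order $N$ in our setting.
- **Discrete entropy.** Polynomial approximation, moment matching and the $N/\ln N$ scale are familiar from Paninski (2003), Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016). The discrete problem corresponds to posteriors that are identical or disjoint. We allow arbitrary overlap and a variance budget.
- **Distinct elements.** Wu and Yang (2018) obtain normalized error $e^{-\Theta(M\ln N/N)}$ for counting the colors in an urn when $N/\ln N\le M\le N$. We use their least-squares polynomial.
- **Approximating OR.** The scale $\sqrt{N\ln(1/\varepsilon)}$ is that of approximate inclusion–exclusion and of the OR function (Linial and Nisan, 1990; Kahn et al., 1996; Buhrman et al., 1999). Huang and Viola (2019) prove a degree–weight trade-off for OR with the same shape as Corollary 3.3. Grouping variables to reduce coefficients is a device from this literature.
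- **Dual polynomials.** Our nodes at perfect squares follow Špalek (2008), and the use of their exponential decay follows Bun et al. (2018). The latter prove an $\tilde\Omega(\sqrt N)$ degree bound for entropy at constant accuracy. The Poisson interpolation in Lemma A.5 loses no logarithmic factor at that threshold, and also handles varying accuracy and variance.
- **Extrapolation.** Combining estimates from several sample sizes is the idea behind the jackknife. See Strong et al. (1998) for entropy and Nowozin (2018) for VAEs.

### A.2 Block extrapolation: proof of Theorem 3.1

We use Lemma 1 of Wu and Yang (2018): for $1\le L<D$, the minimum defining $p_0$ equals $1/(\rho-1)$, where $\rho=\rho(D,L)$. Hence $|p_0(r)-1|\le(\rho-1)^{-1/2}\le1/4$ on $[D]$. It follows that
$$p(0)=0,\qquad p(1)=1,\qquad |p(r)-1|\le\epsilon:=3\rho^{-1/2}<1\quad(r\in[D]).\tag{5}$$
The inequality $\ln\frac{u+v}{u-v}\ge2v/u$, valid for $0\le v<u$, also gives
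$$\ln\rho=\sum_{i=0}^L\ln\frac{D+1+i}{D-i}\ge\frac{(L+1)^2}{D+1/2}\ge\frac{L^2}{D}.\tag{6}$$

#### A.2.1 Bias

For a nonnegative vector $x$ with sum $S$, let $\Phi(x)=S\ln S-\sum_dx_d\ln x_d$. For $u\ge0$,
$$u\ln u=\int_0^\infty\big[e^{-tu}-1+u(1-e^{-t})\big]\frac{dt}{t^2},\tag{7}$$
since both sides vanish at $0$ and $1$ and have second derivative $1/u$. Therefore
$$\Phi(x)=\int_0^\infty\Big[\sum_d(1-e^{-tx_d})-(1-e^{-tS})\Big]\frac{dt}{t^2}.\tag{8}$$

**Lemma A.1.** *Let $\mathcal A_l$ be a uniform $l$-subset of $[D]$. Then $\sum_lw_l\,l/D=1$, and every $x\in[0,\infty)^D$ satisfies*
$$\Big|\sum_lw_l\,\mathbb E\,\Phi(x_{\mathcal A_l})-\Phi(x)\Big|\le\epsilon S.$$

*Proof.* The first claim is (3) at $r=1$. It shows that the weights reproduce any sum over $d$ exactly, including the first term of (8).

Mark each $d$ independently with probability $1-e^{-tx_d}$, and let $R_t$ count the marks. Computing in two ways the probability that $\mathcal A_l$ contains a mark gives
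$$\mathbb E\Big[1-e^{-t\sum_{d\in\mathcal A_l}x_d}\Big]=\mathbb E\Big[1-\binom{D-R_t}{l}\Big/\binom Dl\Big].$$
So the difference to be bounded equals
$$\int_0^\infty\mathbb E\big[\mathbf 1\{R_t\ge1\}-p(R_t)\big]\frac{dt}{t^2}.$$
By (5), the expectation is at most $\epsilon\,\mathbb P(R_t\ge2)$ in absolute value. The count $R_t$ is stochastically dominated by a Poisson variable of mean $tS$. The claim follows from $\int_0^\infty(1-e^{-tS}-tSe^{-tS})t^{-2}dt=S$. ∎

Extend the random batch to a random ordering of $[N]$, and cut out all $D$ blocks. Condition on the unordered partition $\{P_1,\dots,P_D\}$. Then $U_l$ is the union of $l$ uniformly chosen blocks.

Put $x_d(z)=\sum_{n\in P_d}q(z|n)$. For $U=\bigcup_{d\in\mathcal A}P_d$, the chain rule for mutual information gives
$$|U|\,\mathrm{MI}(U)=\sum_{d\in\mathcal A}|P_d|\,\mathrm{MI}(P_d)+\Phi\big((|P_d|)_{d\in\mathcal A}\big)-\int\Phi(x_{\mathcal A}(z))\,dz.\tag{9}$$
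Here the last two terms are $|U|$ times the entropy of the block index and $|U|$ times its conditional entropy given $z$. The same identity holds for each $\mathrm{MI}_g$.

By Lemma A.1, the first term extrapolates exactly to $\mathcal A=[D]$. Each of the other two has error at most $\epsilon N$, since $\sum_d|P_d|=\int\sum_dx_d(z)\,dz=N$.

In (1), the middle term of (9) has total coefficient $G-1$, and there are $G+1$ integrals. Since $\mathbb E[Y(U)|U]=|U|\,\mathrm{PC}(U)$, the bias of (4) is at most $2G\epsilon$. With (6), this proves the bias bounds.

#### A.2.2 Variance

**Lemma A.2.** *The weights satisfy $|w_l|\le2(12e)^L$.*

*Proof.* Let $j=\lfloor D/L\rfloor\ge D/(2L)$. Interpolate $p$ at $0,j,\dots,Lj$, where $|p|\le2$. For complex $|\zeta|\le2D$, Lagrange's formula gives
$$|p(\zeta)|\le2\sum_{i=0}^L\frac{(3D/j)^L}{i!(L-i)!}\le2(12e)^L.$$
Cauchy's estimate then gives $|p^{(l)}|\le2(12e)^L\,l!/D^l$ on $[0,D]$. By (3), the number $-w_l/\binom Dl$ is the $l$-th forward difference at $0$ of $u\mapsto p(D-u)$. Its absolute value is at most $\max_{[0,D]}|p^{(l)}|$. ∎

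Put $\lambda=\ln(eM)$. There are three sources of variance in $Y(U_l)$.

1. *The latent samples.* Given $U$, the summands of $Y(U)$ are independent. Each is a signed sum of $G+1$ variables $\Xi=\ln(q_U/q(\cdot|n))$, evaluated at $z^{(n)}$ or $z_g^{(n)}$. These satisfy $\Xi\ge-\ln M$ and $\mathbb Ee^\Xi\le1$, so $\mathbb E\Xi^2\le\ln^2M+2$. The contribution is at most $CG^2\lambda^2M$.
2. *The set, given its size.* Apply (9) to two blocks $U$ and $\{n\}$, with $|U|<M$. It shows that adding a point increases $|U|\,\mathrm{MI}(U)$ by an amount between $0$ and $\Phi(|U|,1)\le\lambda$. So $|U|\,\mathrm{PC}(U)$ changes by at most $(G+1)\lambda$. Now reveal the points one at a time. The final sets following two choices of the next point can be coupled to differ by at most one swap. The Doob martingale thus has increments at most $2(G+1)\lambda$, and contributes at most $CG^2\lambda^2M$.
3. *The size.* The conditional mean given $|U_l|$ is $(G+1)\lambda$-Lipschitz in $|U_l|$, which lies in an interval of length at most $L$. This contributes at most $CG^2\lambda^2L^2$.

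Hence $\operatorname{Var}Y(U_l)\le CG^2\lambda^2(M+L^2)$. Lemma A.2 and Minkowski's inequality give
$$\operatorname{Var}\sum_lw_lY(U_l)\le C^LG^2\lambda^2M.\tag{10}$$
Dividing by $N^2\ge M^2$ completes the proof of Theorem 3.1. ∎

### A.3 Upper bounds in Theorem 3.2

Since $V\ge M^{-1/2}$, we have $\ell\ge\frac12\ln M$. The constant rule $\frac{G-1}2\ln N$ has bias at most $\frac{G-1}2\ln N$. Both upper bounds therefore follow once we show
$$b^*\le\tfrac G2\ln_+(C/s)+6Ge^{-cs}.\tag{11}$$
If $M$ is below a fixed constant, the constant rule proves (11), because $s\le M^2/N$. So assume that $M$ is large.

Take $L=\lfloor c\ell\rfloor$, with $c\le1$ so small that the factor $C^L$ in (10) is at most $(MV)^{1/2}$. For large $M$ we have $L\ge24$ and $\ln^2(eM)\le M^{1/4}\le(MV)^{1/2}$. Put
$$N'=\min\{N,\lfloor ML/12\rfloor\}>M,\qquad D=\big\lceil N'/\lfloor M/L\rfloor\big\rceil.$$
Then $L<D\le N'$, $L\lceil N'/D\rceil\le M$, and $L^2/D\ge ML/(4N')\ge3$. By (6), condition (2) holds with $N'$ in place of $N$.

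Run BE with $N'$ in place of $N$. By (10), its variance is at most $G^2V$. The batch can be generated by first drawing a uniform $N'$-subset $U$ of $[N]$ and then sampling inside it. By Theorem 3.1, the mean of the estimate is within $6Ge^{-ML/(8N')}\le6Ge^{-cs}$ of $\mathbb E\,\mathrm{PC}(U)$.

It remains to compare $\mathbb E\,\mathrm{PC}(U)$ with $\mathrm{PC}$. Draw $n$ uniformly from $U$ and $z\sim q(\cdot|n)$. Write $I$ for mutual information in the Markov chain $U\to n\to z$. The chain rule gives $\mathrm{MI}([N])-\mathbb E\,\mathrm{MI}(U)=I(U;z)$, and likewise for $z_g$. Data processing gives
$$0\le I(U;z_g)\le I(U;z)\le I(U;n)=\Lambda:=\ln(N/N').$$
By (1),
$$-\Lambda\le\mathrm{PC}-\mathbb E\,\mathrm{PC}(U)\le(G-1)\Lambda.$$
Adding the midpoint $(G-2)\Lambda/2$ to the estimate leaves an error of at most $G\Lambda/2$ from this step. Since $\Lambda\le\ln_+(C/s)$, we obtain (11). ∎

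### A.4 Clustered Gaussian encoders

A *labeling* is a map $y:[N]\to[2N]$. Its *classes* are its nonempty level sets. The *classmates* of a point are the other points of its class. Let
$$h(y)=\frac1N\sum_{\text{classes }P}|P|\ln|P|.$$
Given labelings $y_1,\dots,y_G$, let $q(z_g|n)$ be Gaussian with identity covariance and mean $\tau y_g(n)(1,\dots,1)$. As $\tau\to\infty$,
$$\mathrm{PC}\to(G-1)\ln N-\sum_gh(y_g)+h(y_1,\dots,y_G),\tag{12}$$
where the last term uses the common refinement of the $G$ partitions.

To see this, write
$$\ln N-\mathrm{MI}([N])=\mathbb E\ln\sum_j\frac{q(z|j)}{q(z|n)}.$$
Each $j$ with the same mean as $n$ contributes $1$ to the sum. Every other ratio has expected square root at most $e^{-\tau^2/8}$. These ratios can be dropped in the limit, since $0\le\ln(m+x)-\ln m\le\sqrt x$ for $m\ge1$. The same argument applies to each $\mathrm{MI}_g$.

There are finitely many labelings, so the convergence is uniform. All bounds on rules below are uniform in $\tau$, and we let $\tau\to\infty$ at the end.

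**Proof of Proposition 2.1.** Use one labeling in all groups, with $\lfloor N/m\rfloor$ classes of size $m$ and singletons elsewhere. Let $r$ count the classmates of $n_*$ in the batch. By the preceding argument, the mean of IS tends to $(G-1)\,\mathbb E[\ln N-\ln(1+\kappa r)]$.

Singletons contribute no bias. In a class of size $m$ we have $\mathbb Er=(m-1)/\kappa$. Also $\ln(1+\kappa r)\le r\ln(1+\kappa)$. With $u=\kappa/\ln(1+\kappa)$, the bias is therefore at least
$$(G-1)\Big(1-\frac{m-1}N\Big)\Big(\ln m-\frac{m-1}u\Big).$$
Since $\kappa\ge2$ and $N\ge4$, the choice $m=2$ gives at least $\frac34(\ln2-\frac12\ln3)(G-1)\ge(G-1)/10$. If $\ln u\ge2$, the choice $m=\lceil u\rceil$ gives at least $(G-1)(\ln u-2)$, because $u\ln u\le\kappa\le N$. ∎

Now consider a rule that reads $M$ entries of a labeling. Let $F(y)$ be its mean output after the points and the labels of $y$ have been permuted uniformly at random. Then $F$ depends only on the class sizes. We write $\Delta$ for the forward difference.

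**Lemma A.3.** *Fix a labeling with at least $u$ singletons. For $0\le m\le u$, let $f(m)$ be the value of $F$ after merging $m$ singletons into one class. Then $\Delta^rf(0)=0$ for $M<r\le u$. If the output is bounded by $A$ in absolute value, then $|\Delta^rf(0)|\le A(2M/N)^r$ for $r\le u$.*

*Proof.* After the permutation, each new query reveals a uniformly chosen unread point, whichever index was requested. So $F(y)$ is an average, over uniform $M$-sets $\mathcal B$, of functions of $y|_{\mathcal B}$. These functions are bounded by $A$ in the bounded case.

Fix $r$ singletons and an unused label. Then $\Delta^rf(0)$ is the alternating sum of $F$ over the $2^r$ ways of giving that label to a subset of them. The term for $\mathcal B$ cancels unless $\mathcal B$ contains all $r$ points. This has probability at most $(M/N)^r$, and probability zero if $r>M$. ∎

### A.5 The exact exponent: proof of Theorem 3.4

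The upper bound is Theorem 3.1 with $D=N$ and $L=M$. Condition (2) follows from (6).

For the lower bound, take a rule with bias $b$. Use in all groups the labeling with one class of size $m$ and singletons elsewhere. By Lemma A.3 and Newton's formula, the symmetrized mean is a polynomial of degree at most $M$ in $m\in\{0,\dots,N\}$. By (12), this polynomial is within $b+o(1)$ of $(G-1)(\ln N-\varphi(m)/N)$, where $\varphi(m)=m\ln m$.

Put $\nu=M+1$. The discrete Chebyshev polynomial
$$t_\nu(m)=\nu!\,\Delta^\nu\Big[\binom m\nu\binom{m-N-1}\nu\Big]$$
is orthogonal on $\{0,\dots,N\}$ to all polynomials of lower degree. Its squared norm is
$$\sum_{m=0}^Nt_\nu(m)^2=\frac{(N+\nu+1)!}{(2\nu+1)(N-\nu)!}$$
(Szegő, 1975, §2.8). Summation by parts gives
$$\sum_{m=0}^Nt_\nu(m)\varphi(m)=\nu!\sum_{m=0}^{N-\nu}\binom{m+\nu}\nu\binom{N-m}\nu\Delta^\nu\varphi(m).$$
By (7),
$$(-1)^\nu\Delta^\nu\varphi(m)=\int_0^\infty e^{-tm}(1-e^{-t})^\nu\frac{dt}{t^2}>0.$$
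At $m=0$, this integral is the expected reciprocal of the maximum of $\nu$ independent standard exponentials. By Jensen's inequality it is at least $(\sum_{i\le\nu}1/i)^{-1}\ge(2\nu+1)^{-1/2}$. Keeping only that term,
$$\Big|\sum_m t_\nu(m)\varphi(m)\Big|\ge\frac{N!}{(N-\nu)!\sqrt{2\nu+1}}.$$
Orthogonality and Cauchy–Schwarz now give
$$b\ge\frac{G-1}N\cdot\frac{|\sum_m t_\nu(m)\varphi(m)|}{\sqrt{(N+1)\sum_m t_\nu(m)^2}}\ge\frac{(G-1)\,\rho(N,M)^{-1/2}}{N\sqrt{(N+1)(N+\nu+1)}},$$
where we used $\rho(N,M)=(N+\nu)!(N-\nu)!/N!^2$. The last denominator is at most $2N^2$. Stirling's formula gives the final claim of the theorem. ∎

### A.6 Lower bounds in Theorem 3.2

A single large class loses a power of $N$ in the bound. To avoid this, we use many classes with random sizes. Fix positive integers $a,k,J$ and $Q\ge10$, and put
$$X=JaQk^2,\qquad\theta=\frac1{2aQk},\qquad\alpha=\Big(1-\frac2Q\Big)e^{-12J/Q},\qquad\delta=e^{-\theta N/Q}.$$

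#### A.6.1 Two laws with matching moments

**Lemma A.4.** *There are probability laws $\pi_\pm$ for $x\in\{0,\dots,X\}$ with the following properties.*

1. *Their moments agree up to order $Jk$.*
2. *$\mathbb E_\pm e^{\theta(x+1)}\le e^{12J/Q}$.*
3. *The gap $\gamma:=\mathbb E_+\ln(1+x)-\mathbb E_-\ln(1+x)$ is at least $c\,6^{-J}$.*
4. *If $J=1$, then $\gamma\ge(1-5/Q)\ln a-2$ and $\mathbb E_+\ln_+(x/a)\le C$.*

*Proof.* Let $\xi$ be a sum of independent exponentials, one for each rate in $\mathcal R=\{a\}\cup\{aQi^2:1\le i\le k\}$. Then $\mathbb E\xi\le2/a$. Partial fractions give $\mathbb P(\xi\le t)=\sum_x\mu(x)e^{-tx}$, where the signed measure $\mu$ is
$$\mu(0)=1,\qquad\mu(x)=-\prod_{v\in\mathcal R\setminus\{x\}}\frac v{v-x}\quad(x\in\mathcal R).$$
Put $\zeta=\sum_{i\ge1}i^{-2}$. Evaluating the products gives $1\le|\mu(a)|\le(1-\zeta/Q)^{-1}$ and
$$|\mu(aQi^2)|=\frac2{Qi^2-1}\cdot\frac{k!^2}{(k-i)!(k+i)!}\le\frac4{Qi^2}e^{-i^2/(2k)}.\tag{13}$$
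The inequality holds because the factorial ratio equals $\prod_{j=1}^i(1-\frac i{k+j})$. Writing $\|\mu\|=\sum_x|\mu(x)|$, we obtain
$$2\le\|\mu\|\le\sum_x|\mu(x)|e^{\theta x}\le1+\frac{e^{1/(2Q)}}{1-\zeta/Q}+\frac{4\zeta}Q\le2+\frac{10}Q.\tag{14}$$

Using $J$-fold convolutions, define
$$\pi_\pm=\frac{|\mu|^{*J}\mp\mu^{*J}}{\|\mu\|^J}.$$
These measures are nonnegative. The Laplace transform of $\mu^{*J}$ is $\mathbb P(\xi\le t)^J$, which is $O(t^{J(k+1)})$ as $t\downarrow0$. Hence both have mass one, and property 1 holds.

By (14), the two expectations in property 2 sum to at most $2e^\theta(1+5/Q)^J\le2e^{6J/Q}$. Each is at least $1$, so each is at most $2e^{6J/Q}-1\le e^{12J/Q}$.

The identity $\ln(1+x)=\int_0^\infty e^{-t}(1-e^{-tx})\,dt/t$ gives
$$\gamma=\frac2{\|\mu\|^J}\int_0^\infty e^{-t}\,\mathbb P(\xi\le t)^J\,\frac{dt}t.$$
Property 3 follows from $\|\mu\|\le3$ and $\mathbb P(\xi\le4)\ge1/2$.

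For $J=1$, the integral equals
$$\mathbb E\int_\xi^\infty e^{-t}\frac{dt}t\ge\mathbb E[-\ln\xi]-1\ge\ln a-2,$$
and $1-5/Q\le2/\|\mu\|\le1$. This proves the first part of property 4. The second part follows from $\pi_+\le|\mu|$ and (13). ∎

#### A.6.2 Two indistinguishable datasets

Assume from now on that
$$X+1\le N/Q,\qquad16aQkM\le N.\tag{15}$$
For $1\le m\le X+1$, draw independent Poisson counts $\omega_m$ with means
$$\lambda_\pm(m)=\alpha N\pi_\pm(m-1)/m,$$
and put $W=\sum_mm\omega_m$. If $W\le N$, form $\omega_m$ classes of each size $m$ and add $N-W$ singletons. Otherwise use $N$ singletons. Assign points and labels uniformly at random. This defines random labelings $y_\pm$.

In $y_+$, a given point has exactly $x\ge1$ classmates with probability at most $(x+1)\lambda_+(x+1)/N\le\pi_+(x)$.

**Lemma A.5.** *We have $\mathbb Eh(y_+)-\mathbb Eh(y_-)\ge\alpha\gamma-\delta\ln N$. Moreover, every rule with $|F|\le A_0$ satisfies*
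$$|\mathbb EF(y_+)-\mathbb EF(y_-)|\le4A_0N\delta+\eta.$$
*Here one may take $\eta=0$ if $Jk\ge M$, and $\eta=2MAe^{-Jk}$ if the output is bounded by $A$.*

*Proof.* For $t\in[0,1]$, let $\mathbb E_t$ refer to the Poisson means $\lambda_t=t\lambda_++(1-t)\lambda_-$. Using $e^u-1\le ue^u$ and property 2,
$$\ln\mathbb E_te^{\theta W}=\sum_m\lambda_t(m)(e^{\theta m}-1)\le(1-2/Q)\theta N.$$
Hence $\mathbb P_t(W>N-N/Q)\le\delta$.

The variable $N^{-1}\sum_m\omega_mm\ln m$ has mean $\alpha\,\mathbb E_\pm\ln(1+x)$ under $\lambda_\pm$. It equals $h(y_\pm)$ when $W\le N$. Otherwise $h(y_\pm)=0$, and the variable is at most $W\ln N/N$. The Poisson size-bias identity gives
$$\mathbb E_t[W;W>N]=\sum_mm\lambda_t(m)\,\mathbb P_t(W+m>N)\le N\delta.$$
This proves the first claim.

For the second, view $F$ as a bounded function of $\omega$. Differentiating the Poisson probabilities gives
$$\frac d{dt}\mathbb E_tF=\mathbb E_t\sum_m(\lambda_+-\lambda_-)(m)\,[F(\omega+e_m)-F(\omega)],$$
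where $e_m$ is the $m$-th unit vector. Since $\sum_m|\lambda_+-\lambda_-|(m)\le2N$, the event $W>N-N/Q$ contributes at most $4A_0N\delta$.

Outside that event there are at least $X+1$ added singletons, and adding $e_m$ merges $m$ of them. With $f$ as in Lemma A.3, the bracket equals $\sum_{r\ge1}\binom mr\Delta^rf(0)$. Since $\frac1m\binom mr=\frac1r\binom{m-1}{r-1}$, the sum over $m$ equals
$$\alpha N\sum_{r=1}^{X+1}\frac{\Delta^rf(0)}r\Big[\mathbb E_+\binom x{r-1}-\mathbb E_-\binom x{r-1}\Big].$$
Terms with $r-1\le Jk$ vanish by moment matching. Terms with $r>M$ vanish by Lemma A.3. So the sum is zero if $Jk\ge M$.

In the bounded case, (15) gives $2MX/N\le Jk/8$. By Lemma A.3, the sum is then at most
$$2MA\sum_{u>Jk}\frac{(2MX/N)^u}{u!}\le2MA\sum_{u>Jk}(e/8)^u\le2MAe^{-Jk}$$
in absolute value. Integrating over $t$ completes the proof. ∎

#### A.6.3 Using the variance budget

Let $T$ have variance at most $G^2V$ and bias $b$. We may assume $b\le G\ln N$, so that $|\mathbb ET|\le2G\ln N$. Since $N\ge2/c_0$, we may take $N$ as large as needed. Put $\sigma=\ell+\ln N$.

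If $\ell=M$, leave $T$ unchanged. Otherwise $MV=e^\ell$, and
$$\mathbb E(T/G)^2\le V+4\ln^2N\le3e^\sigma.$$
In that case clip $T/G$ to $[-A,A]$ with $A=3e^{6\sigma}$. This changes its mean by at most $\mathbb E(T/G)^2/A\le e^{-5\sigma}$.

Suppose that the parameters satisfy (15) and
$$Jk\ge14\sigma,\qquad\frac N{2aQ^2k}\ge10\sigma.\tag{16}$$
Apply Lemma A.5 to the modified $T/G$, with $A_0=3\ln N$. If $\ell=M$, then $Jk\ge M$. So in both cases
$$4A_0N\delta+\eta\le12e^{-8\sigma}+6e^{-7\sigma}\le e^{-5\sigma}.$$
Thus switching a labeling from $y_+$ to $y_-$ changes the mean of the modified $T$ by at most $Ge^{-5\sigma}$.

Use the same labeling in all groups. Then (12) reads $\mathrm{PC}\to(G-1)(\ln N-h(y))$. Comparing the two laws gives
$$2b\ge(G-1)\alpha\gamma-4Ge^{-5\sigma}.\tag{17}$$

#### A.6.4 Small batches

Let $s\le1$. Choose
$$J=1,\qquad Q=\lceil100\ln(16/s)\rceil,\qquad k=\lceil Q\ell\rceil,\qquad a=\Big\lfloor\frac N{MQ^4k}\Big\rfloor.$$
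We prove $b\ge b_0-CG\ln Q$, which gives the stated bound because $\ln Q\le C\ln\ln(16/s)$. If $a=0$, then $1/s\le2Q^5$ and there is nothing to prove. Otherwise
$$\frac1{4sQ^5}\le a\le\frac1s.\tag{18}$$

We check the conditions. From $s\le M^2/N$ and $\ell\ge\frac12\ln M\ge\frac13$, we get
$$\sigma\le\ln(1/s)+5\ell\le5\ell\ln(16/s)\le Q\ell/20.$$
Also $N/(2aQ^2k)\ge MQ^2/2\ge Q\ell$, so (16) holds. The bounds $X\le2N/Q^2$ and $aQkM\le N/Q^3$ give (15). Since $\alpha\ge1-14/Q$ and $\ln a\le Q$, property 4 gives $\alpha\gamma\ge\ln a-C$.

If $G>N$, then $\ln a\le G$, and (17) gives $2b\ge G\ln a-CG$.

If $G\le N$, draw the $G$ labelings independently, either all as copies of $y_+$ or all as copies of $y_-$. Switch them one at a time, treating the others as internal randomness of the rule. The mean of the modified $T$ changes by at most $G^2e^{-5\sigma}\le1$ in total. By (12), Lemma A.5 and $h\ge0$,
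$$2b\ge G\ln a-CG-\mathbb Eh(y_1,\dots,y_G),$$
where the $y_g$ are independent copies of $y_+$.

Let $x_g$ count the classmates of point $1$ in $y_g$. Given these counts, the sets of classmates are independent uniform subsets of the other $N-1$ points. Their intersection has expected size $(N-1)^{1-G}\prod_gx_g$. Jensen's inequality and $\mathbb E\ln_+(x_g/a)\le C$ give
$$\mathbb Eh(y_1,\dots,y_G)\le\mathbb E\ln\Big(1+(N-1)^{1-G}\prod_gx_g\Big)\le\max\{0,\,G\ln a-(G-1)\ln N\}+CG.$$

In both cases $2b\ge\min\{G\ln a,(G-1)\ln N\}-CG$. With (18), this proves $b\ge b_0-CG\ln Q$.

Finally, $s\ge2/(3N)$ implies $b_0\ge\frac G4\ln(1/s)-CG$. Hence there is a universal $s_0\in(0,1)$ such that $b\ge G$ whenever $s\le s_0$.

#### A.6.5 Large batches

It remains to prove $b\ge cGe^{-Cs}$ for $s\ge s_0$. Here $M^2\ge s_0N$. For large $N$ this gives $\ell\ge\frac15\ln N$, and so $\sigma\le6\ell$.

Put $C_1=\max\{20000,1/s_0\}$ and choose
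$$a=1,\qquad Q=10,\qquad k=\Big\lfloor\frac N{C_1M}\Big\rfloor,\qquad J=\Big\lceil\frac{84\ell}k\Big\rceil.$$
Decrease $c_0$ so that $k\ge85$. We also have $k\le\ell/(C_1s)\le\ell$. It follows that
$$84\ell\le Jk\le85\ell,\qquad J\le\ell,\qquad J\le170C_1s.$$
Condition (15) holds because $X\le850\ell k\le N/20$ and $160kM\le N$. Condition (16) holds because $Jk\ge14\sigma$ and $N/(200k)\ge100M\ge10\sigma$.

Property 3 gives $\alpha\gamma\ge c(6e^{1.2})^{-J}\ge ce^{-3J}$. On the other hand, $e^{-5\sigma}\le N^{-5}e^{-3J}$. For large $N$, inequality (17) therefore yields
$$b\ge cGe^{-3J}\ge cGe^{-Cs}.$$
This proves the lower bound in (b) and the remaining bound $b^*\ge cG$ in (a), completing the proof of Theorem 3.2. ∎
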